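\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pr}[1]{{\sf Pr}\left(#1\right)}
\newcommand{\expec}[1]{{\sf E}\left[#1\right]}

\begin{document}
\title{Finding Dense Subgraphs of Logarithmic Size in $G(n,1/2)$\\ with Circuits of Depth $d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

The random graph $G(n,1/2)$ contains $2\log n$ vertices of edge density $1-o(1)$, with high probability. The greedy algorithm of Das Sarma, Deshpande and Kannan \cite{DDK} finds $2\log n$ vertices of density $0.951$, and they ask whether simple algorithms can do better. Their constant is an integral. We show that the density reachable by small Boolean circuits of a fixed depth $d$, with inverse polynomial success probability, is exactly \emph{the best lower Riemann sum for this integral with $d$ rectangles}.

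To state this, let $H$ be the binary entropy function and let $D(p)=1-H(p)$. Put $p(x)=1$ for $0\le x\le1$. For $x>1$, define $p(x)\in(1/2,1)$ by $D(p(x))=1/x$. Once the greedy algorithm holds $x\log n$ vertices, its next vertex is adjacent to a fraction of about $p(x)$ of them. Let $\beta(x)=x\,(p(x)-1/2)$. For subgraphs on $k=\lfloor\kappa\log n\rfloor$ vertices, where $\kappa>0$ is fixed, define
\[
\rho_\infty=\frac12+\frac2{\kappa^2}\int_0^\kappa\beta(x)\,dx,
\qquad
\rho_d=\frac12+\frac2{\kappa^2}\max_{0\le x_1\le\dots\le x_{d+1}=\kappa}\ \sum_{i=1}^d(x_{i+1}-x_i)\beta(x_i).
\]
For $\kappa=2$, the number $\rho_\infty$ is the constant of \cite{DDK}. We prove the following for all fixed $d\ge1$ and $\epsilon>0$.
\begin{itemize}
\item If $d\ge2$ or $\kappa\le2$, a circuit of depth $d$ and polynomial size finds $k$ vertices of density at least $\rho_d-\epsilon$ with probability at least $n^{-\epsilon}$. Three more layers raise the probability to $1-o(1)$.
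\item For some $\eta>0$, every circuit of depth $d$ and size at most $n^{\eta\log n}$ finds $k$ vertices of density at least $\rho_d+\epsilon$ with probability at most $n^{-\eta\log n}$.
\end{itemize}
The sequence $\rho_d$ increases strictly to $\rho_\infty$. So for polynomial-size circuits every additional layer helps, and no fixed depth reaches the greedy density. For $2\log n$ vertices $\rho_1=3/4$, and numerically $\rho_2\approx0.818$, $\rho_3\approx0.852$ and $\rho_\infty-\rho_d\approx0.38/d$ for large $d$.

Earlier limits for this problem concern other models. Cs\'oka and Pongr\'acz \cite{CP} show that a linear number of edge queries cannot find $2\log n$ vertices of density $0.983$. Bhamidi, Gamarnik and Gong \cite{BGG} show that a greedy rule is optimal among online algorithms for dense submatrices of a Gaussian matrix. For circuits, Gamarnik, Jagannath and Wein \cite{GJW} bound the independent sets that can be found in sparse random graphs, and leave the dense case open even in constant depth. The closest work in method is Rossman's lower bound for detecting cliques \cite{R}, developed in \cite{LRR} and extended to large cliques and dense graphs by Chukhin \cite{C}. From it we take the idea of planting a subgraph and following how the gates depend on it. The exponent $k/4$ obtained there is the same for every fixed depth, whereas we have to account for each layer. Consecutive depths have been separated before, also on average and with much larger size bounds, using the specially constructed Sipser functions \cite{H,HRST}. We know of no earlier exact determination, depth by depth, of the threshold of a random optimization problem.

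Logarithms are to base $2$, and $L=\log n$. The vertex set is $V=\{1,\dots,n\}$. The density of a $k$-set is its number of edges divided by $\binom k2$. A circuit takes the edge indicators as inputs and uses AND and OR gates of unbounded fan-in. Negations and constants are free. Its size is the number of gates, and its depth is the largest number of gates on a path. It has an output bit $o_v$ for each $v\in V$, and the set it finds is $\{v:o_v=1\}$. Throughout, $n$ is sufficiently large, and implicit constants may depend on $\kappa,d,\epsilon$.

Section~\ref{sec:algo} constructs the circuits. Section~\ref{sec:ub}, the main part, proves that they are optimal. Section~\ref{sec:conc} lists some questions that remain.

\section{Algorithm for finding a dense subgraph in depth $d$}
\label{sec:algo}

As in \cite{DDK}, we draw vertices from disjoint parts of $V$. We treat a whole batch of parts at once, and give up on the edges inside a batch. To spend only one layer per batch, we replace the choice of a best vertex by a threshold rule.

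Assume $d\ge2$ or $\kappa\le2$, and fix $\epsilon>0$. By continuity we can choose $0<x_1<\dots<x_{d+1}=\kappa$ and $p_1,\dots,p_d\in(1/2,1]$ with $x_iD(p_i)<1$ and
\begin{equation}\label{eq:choice}
\frac12+\frac2{\kappa^2}\sum_{i=1}^d(x_{i+1}-x_i)\,x_i\left(p_i-\frac12\right)>\rho_d-\epsilon .
\end{equation}
If $d=1$, the maximum defining $\rho_1$ is attained at $\kappa/2\le1$, and we take $x_1<1$ and $p_1=1$. Choose $0<\zeta<\epsilon$ with $x_iD(p_i)\le1-3\zeta$ for all $i$. For an integer $m$ let
\[
a_i=\lfloor(1-p_i)m\rfloor,\qquad \theta_i=\pr{\mathrm{Bin}(m,1/2)\le a_i}\le\frac12 .
\]
Since $-\frac1m\log\theta_i\to D(p_i)$ as $m\to\infty$, we can fix a constant $m$ such that
\[
-\frac{x_i}m\log\theta_i\le1-2\zeta\quad\text{for all $i$},\qquad\frac\kappa m\log(3\sqrt m)\le\frac\zeta3 .
\]
Put $\ell_0=0$ and $\ell_i=\lfloor x_iL/m\rfloor$ for $1\le i\le d+1$. For $1\le i\le d$ put $n_i=\lceil m\theta_i^{-\ell_i}\rceil\le n^{1-\zeta}$.

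\begin{framed}
\noindent{\sc Batched Greedy Algorithm:}\\
Input: a graph on $V$.\\
Output: a set $S\subseteq V$.
\begin{enumerate}
\item Fix disjoint parts $V_1,\dots,V_{\ell_{d+1}}$. For $0\le i\le d$, batch $i$ consists of the parts $V_j$ with $\ell_i<j\le\ell_{i+1}$. A part has $m$ vertices in batch $0$, and $n_i$ vertices in batch $i\ge1$.
\item Mark every vertex of batch $0$.
\item For $i=1$ to $d$: mark a vertex $v$ of batch $i$ if, for every $j\le\ell_i$, at most $a_i$ marked vertices of $V_j$ are non-adjacent to $v$.
\item Let $S$ consist of the marked vertices and $k-m\ell_{d+1}<m$ fixed vertices outside the parts.
\end{enumerate}
\end{framed}

Call a run \emph{exact} if every part has exactly $m$ marked vertices. In that case $|S|=k$.

\begin{lemma}\label{lem:exact}
On $G(n,1/2)$ the run is exact with probability at least $n^{-\zeta/3}$. Conditioned on this, $S$ has density at least $\rho_d-\epsilon$ with probability $1-o(1)$.
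\end{lemma}
\begin{proof}
Reveal the edges among the batches before $i$, and suppose that each of their parts has $m$ marked vertices. The vertices of batch $i$ are then marked independently, each with probability $\theta_i^{\ell_i}=o(1)$. So the probability that a given part gets exactly $m$ marks tends to $e^{-m}m^m/m!>1/(3\sqrt m)$. Hence the run is exact with probability at least $(3\sqrt m)^{-\kappa L/m}\ge n^{-\zeta/3}$.

In an exact run, a marked vertex of batch $i$ is adjacent to at least a fraction $p_i$ of the $m\ell_i$ marked vertices in earlier batches. The algorithm reads only pairs that join two different batches. By Chebyshev's inequality, half of the other pairs of $S$ are edges, up to $o(L^2)$, with probability $1-o(1)$. The density is then at least the left side of \eqref{eq:choice} minus $o(1)$.
\end{proof}

Next we count the layers. Let $\Pi_i$ be the class of functions that have polynomial-size circuits with $i$ alternating layers, an AND at the top and literals at the bottom.

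\begin{lemma}\label{lem:depth}
For every $v$, the indicator $\mu_v$ that $v$ is marked is in $\Pi_d$.
\end{lemma}
\begin{proof}
If $d=1$ then $a_1=0$, and $\mu_v$ is a constant or an AND of edges. Let $d\ge2$. For $i\ge2$, the class $\Pi_i$ contains $\Pi_{i-1}$ and the negations of its members. It is closed under ANDs of polynomially many functions and, by the distributive law, under ORs of a constant number of functions.

For $v$ in batch $1$, $\mu_v$ depends on $O(\log n)$ edges, so $\mu_v$ and $\neg\mu_v$ are both in $\Pi_2$. For $v$ in batch $i\ge2$,
\[
\mu_v=\bigwedge_{j\le\ell_i}\ \bigwedge_{U\subseteq V_j,\ |U|=a_i+1}\ \bigvee_{u\in U}\bigl(\neg\mu_u\vee[uv\text{ is an edge}]\bigr).
\]
By induction every $\neg\mu_u$ here is in $\Pi_i$. As $a_i$ is constant, $\mu_v\in\Pi_i$.
\end{proof}

\begin{theorem}\label{thm:algo}
Fix $\kappa>0$, $d\ge1$ and $\epsilon>0$, with $d\ge2$ or $\kappa\le2$. There is a circuit of depth at most $d$ and polynomial size that, on $G(n,1/2)$, finds a set of $\lfloor\kappa\log n\rfloor$ vertices of density at least $\rho_d-\epsilon$ with probability at least $n^{-\epsilon}$. There is one of depth at most $d+3$ and polynomial size that does so with probability $1-o(1)$.
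\end{theorem}
\begin{proof}
The first claim follows from the two lemmas. For the second, run $\lceil n^{\zeta/2}\rceil$ copies of the algorithm on disjoint vertex sets. There is room, since each copy uses $O(Ln^{1-\zeta})$ vertices. With probability $1-o(1)$ some run is exact, and we output the set of the first exact run. The copies are independent, so Lemma~\ref{lem:exact} gives its density.

For constant $r$, the statement that a part has at least $r$ marks is an OR of polynomially many functions in $\Pi_d$. Exactness of a run is an AND of such statements and their negations, so it has depth $d+2$. One more AND says that $v$ is in the set of its own run, that this run is exact, and that no earlier run is.
\end{proof}

\section{Upper bound on the density found in depth $d$}
\label{sec:ub}

We now show that an arbitrary small circuit of depth $d$ is subject to the same limits as an algorithm with $d+1$ batches. We plant its output and then rediscover it, a few vertices at a time, in $d+1$ phases. There is one phase for each layer and one for the outputs. New vertices are identified without looking at their edges to the other vertices of the same phase, which forces those edges to have density about $1/2$. The edges to earlier phases are bounded by a first moment count.

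Fix a circuit $C$ of depth at most $d$ with at most $s$ gates, where $1\le s\le2^{L^2}$. By De Morgan's laws we may assume that every gate is an OR. Its \emph{children} are constants, inputs and gates of smaller depth, possibly negated, and we fix an order on them. Let $\Phi$ consist of the constants, the inputs, the gates, their negations, and the functions $o_Y=\bigvee_{v\notin Y}o_v$ for $|Y|\le k$. Then $|\Phi|=2^{O(L^2)}$. We also use an integer $h$ with $2\le h\le k$, which will be a small multiple of $L$.

\paragraph{Planting.}
Let $\Gamma$ be a uniformly random graph on $V\times\{0,1\}$. Let $R$ be the graph that it induces on $V\times\{1\}$, viewed as a graph on $V$, and let $\omega$ be the rest of $\Gamma$. Thus $R$ and $\omega$ are independent.

For a graph $F$ with $V(F)\subseteq V$, write $F[W]$ for the subgraph induced on $V(F)\cap W$. Define a graph $G(F)$ on $V$ as follows. On $V(F)$ it equals $F$. Any other pair $uv$ is an edge when $(u,z_u)(v,z_v)$ is an edge of $\Gamma$, where $z$ is the indicator vector of $V(F)$. Note that $G(F)$ depends only on $F$ and $\omega$. For $\phi\in\Phi$ we abbreviate $\phi(G(F))$ to $\phi(F)$.

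Say that a $k$-set $X$ is \emph{returned} if $C$ outputs $X$ on the input $G(R[X])$. For fixed $X$, this input is distributed as $G(n,1/2)$ and induces $R[X]$ on $X$. Summing over $X$ gives, for every $\rho$,
\begin{equation}\label{eq:plant}
\pr{C\text{ finds a $k$-set of density}\ge\rho}
=\expec{\#\{X\text{ returned}:R[X]\text{ has density}\ge\rho\}}.
\end{equation}

\paragraph{Few sets can change a gate.}
A \emph{minimal block} of a Boolean function $f$ at a point $z$ is an inclusion-minimal set of coordinates whose flipping changes $f(z)$. We use H\aa stad's switching lemma \cite{H} in the form of \cite[Section 4.4]{O}. It states that if each variable of a DNF or CNF of width $w$ is independently left free with probability $q$, and otherwise set to a uniform bit, then the restricted function has decision tree depth at least $t$ with probability at most $(5qw)^t$.

\begin{lemma}\label{lem:blocks}
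Let $f$ have a circuit of depth $d'$ and size $s'$. Let $t,m\ge1$ be integers and $q=(10t)^{-d'}$. The probability that $f$ has more than $2(t/q)^m$ minimal blocks of size $m$ at a uniform point $z$ is at most $2q^{-m}s'2^{-t}$.
\end{lemma}
\begin{proof}
Let $U$ contain each coordinate independently with probability $q$, and fix the coordinates outside $U$ as in $z$. This is a composition of $d'$ random restrictions, each with parameter $1/(10t)$. A gate whose children have decision trees of depth $t$ is a DNF or CNF of width $t$. Applying the switching lemma layer by layer, the restricted $f$ has a decision tree of depth at most $t$, except with probability $s'2^{-t}$.

Such a tree has at most $t^m$ minimal blocks of size $m$ at any point. Indeed, if $N$ is a minimal block and $N'\subsetneq N$, the path taken after flipping $N'$ must query a member of $N\setminus N'$. So $N$ can be listed with at most $t$ choices for each element.

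Now fix a point $z$ with more than $2(t/q)^m$ minimal blocks of size $m$. The fraction of them contained in $U$ has mean $q^m$, so it is at least $q^m/2$ with probability at least $q^m/2$. In that event the restricted function has more than $t^m$ minimal blocks of size $m$, and hence no tree of depth $t$. Comparing the two probabilities proves the lemma.
\end{proof}

A \emph{test} is a triple $(\phi,F,K)$, where $\phi\in\Phi$, $F$ is a graph on at most $k$ vertices of $V$, and $K\subseteq V(F)$. For $N\subseteq V\setminus V(F)$, an \emph{$N$-extension} is a graph $F'$ on $V(F)\cup N$ that induces $F$ on $V(F)$ and agrees with $R$ on the pairs between $K$ and $N$. It \emph{flips} if $\phi(F')\ne\phi(F)$. The test \emph{accepts} $N$ if
\begin{itemize}
\item at least a fraction $2^{-h|N|}$ of the $N$-extensions flip, and
\item no $N'$-extension with $N'\subsetneq N$ flips.
\end{itemize}
Given $\omega$ and the test, acceptance of $N$ depends only on the pairs of $R$ between $K$ and $N$.

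\begin{lemma}\label{lem:good}
There is a number $1\le\Lambda\le2^hL^{O(1)}$ such that, with probability $1-2^{-\Omega(L^3)}$ over $\omega$, every test and every $1\le m\le k$ satisfy
\[
\sum_{|N|=m}\pr{\text{the test accepts }N\mid\omega}\le\Lambda^m .
\]
\end{lemma}
\begin{proof}
Fix $\phi$, $F$ and $m$. For $N\subseteq V\setminus V(F)$, let $F_N$ be the graph on $V(F)\cup N$ that equals $F$ on $V(F)$ and equals $R$ on all other pairs. Regard $f(N)=\phi(F_N)$ as a function of the indicator vector of $N$. Let $b$ be its number of minimal blocks of size $m$ at the zero vector.

Given $\Gamma$, every edge of $G(F_N)$ depends on at most two coordinates. So $f$ has a circuit of depth at most $d+3$ and size $s+O(n^2)$. Exchanging $(v,0)$ and $(v,1)$, for $v\notin V(F)$, preserves the distribution of $\Gamma$ and negates the variable $v$ of $f$. Hence $b$ has the same distribution as the number of minimal blocks of size $m$ at an independent uniform point.

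Take $t=\lceil L^3\rceil$ and $q=(10t)^{-d-3}$. As $b\le n^k$, Lemma~\ref{lem:blocks} gives
\[
\expec{b\cdot\mathbf 1\{b>2(t/q)^m\}}\le2^{-L^3+O(L^2)}.
\]
By Markov's inequality, $\expec{b\mid\omega}\le2(t/q)^m+1\le(3t/q)^m$ except with probability $2^{-L^3+O(L^2)}$. Take a union bound over the $2^{O(L^2)}$ choices of $\phi,F,m$.

Finally, let $K\subseteq V(F)$ and $|N|=m$. Given $\omega$ and the pairs of $R$ between $K$ and $N$, the graph $F_N$ is a uniform $N$-extension, and $F_{N'}$ is an $N'$-extension for each $N'\subsetneq N$. So an accepted $N$ is a minimal block of $f$ at zero with conditional probability at least $2^{-hm}$. The sum in the lemma is therefore at most $2^{hm}\expec{b\mid\omega}$, and we take $\Lambda=2^h\cdot3t/q$.
\end{proof}

We call $\omega$ \emph{good} if it satisfies the conclusion of Lemma~\ref{lem:good}.

\paragraph{Rediscovering the output.}
Fix $\omega$, $R$ and a $k$-set $X$. For $K\subseteq X$, let $\mathcal G(K)$ be the set of graphs $F$ with $K\subseteq V(F)\subseteq X$ that agree with $R$ on every pair of $V(F)$ meeting $K$. The other pairs are arbitrary.

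A \emph{certificate} for $\phi$ at $F\in\mathcal G(K)$, over $K$, is a set $W\subseteq X$ such that $\phi(F')=\phi(F)$ for all $F'\in\mathcal G(K)$ with $F'[W]=F[W]$. Equality of graphs here includes equality of their vertex sets. Call $\phi$ \emph{simple over $K$} if it has a certificate of size at most $h$ at every $F\in\mathcal G(K)$. Constants and inputs are simple over $\emptyset$, and negation preserves simplicity. A function that is simple over $K$ is simple over any $Y$ with $K\subseteq Y\subseteq X$, since $\mathcal G(Y)\subseteq\mathcal G(K)$.

The next lemma supplies a single step of the discovery.

\begin{lemma}\label{lem:step}
Let $K\subseteq Z\subseteq X$, let $F\in\mathcal G(K)$ with $V(F)\subseteq Z$, and let $\phi\in\Phi$. Suppose that
\begin{enumerate}
\item[(i)] some $F'\in\mathcal G(K)$ has $F'[Z]=F$ and $\phi(F')\ne\phi(F)$, and
\item[(ii)] $\phi$ has a certificate over $K$ of size at most $h$ at every $F'\in\mathcal G(K)$ with $\phi(F')\ne\phi(F)$.
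\end{enumerate}
Then the test $(\phi,F,K)$ accepts a set $N\subseteq X\setminus Z$ with $1\le|N|\le h$.
\end{lemma}
\begin{proof}
For $N\subseteq X\setminus Z$, the $N$-extensions are exactly the graphs $F'\in\mathcal G(K)$ with $F'[Z]=F$ and $V(F')\setminus Z=N$. By (i) we can choose a minimal $N\subseteq X\setminus Z$ that has a flipping $N$-extension $F'$. It is nonempty, since $F$ itself does not flip.

Let $W$ be a certificate at $F'$ given by (ii). The graph $F'[Z\cup W]$ is an $(N\cap W)$-extension that agrees with $F'$ on $W$, so it flips. By minimality $N\subseteq W$, and so $|N|\le h$. At most $h|N|$ pairs of $W$ meet $N$. Hence at least a fraction $2^{-h|N|}$ of the $N$-extensions agree with $F'$ on $W$, and all of these flip.
\end{proof}

We describe a whole discovery by a \emph{plan}. A plan specifies sizes $m_1,\dots,m_r\in\{1,\dots,h\}$ with sum $k$. It divides the steps $1,\dots,r$ into consecutive, possibly empty, \emph{phases} $0,\dots,d$. Given disjoint sets $N_1,\dots,N_r\subseteq V$ of these sizes, put $Y_j=N_1\cup\dots\cup N_j$, and let $K_i$ be the union of the sets in the phases before $i$. Thus $K_0=\emptyset$ and $K_{d+1}=Y_r$.

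The plan also has a rule for each step. If step $j$ lies in phase $i$, its rule looks only at $N_1,\dots,N_{j-1}$ and $R[Y_{j-1}]$. It names either a test $(\phi,F,K_i)$ with $V(F)\subseteq Y_{j-1}$, or a single vertex $v$. The sequence $N_1,\dots,N_r$ \emph{follows} the plan if every $N_j$ is accepted by the named test, or equals $\{v\}$ for the named vertex.

\begin{lemma}\label{lem:plans}
For every $\omega$ there is a family of at most $8^k(k+1)^d\,2^{2hk}s^{k/h}$ plans with the following property. For every $R$, every returned set is the union of a sequence that follows one of these plans.
\end{lemma}
\begin{proof}
Fix $R$ and a returned set $X$. We first construct the sequence, using full knowledge of $R$ and $X$. We then show that a short record determines the rules. We maintain that all gates of depth at most $i$ are simple over $K_i$.

\medskip\noindent\emph{Phase $i<d$.}
Let $Y\supseteq K_i$ be the set found so far. If every gate of depth $i+1$ is simple over $Y$, the phase ends. Otherwise choose a gate $g$ of depth $i+1$ and a graph $F^*\in\mathcal G(Y)$ at which $g$ has no certificate over $Y$ of size at most $h$. We carry out a \emph{segment} of steps, during which $Y$, $g$ and $F^*$ stay fixed. Let $Q$ be the set found in the segment so far, initially empty.

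While $|Q|\le h$, put $Z=Y\cup Q$ and $F=F^*[Z]$. Since $Q$ is not a certificate, some $F^{**}\in\mathcal G(Y)$ has $F^{**}[Q]=F^*[Q]$ and $g(F^{**})\ne g(F^*)$. Both graphs induce $F$ on $Z$. One of them, say $F'$, has $g(F')\ne g(F)$. The graphs $F$ and $F'$ lie in $\mathcal G(Y)\subseteq\mathcal G(K_i)$, and the children of $g$ are simple over $K_i$. There are two cases.
\begin{itemize}
\item If $g(F)=0$, let $\phi=g$. Wherever $g=1$, a certificate for a true child is a certificate for $g$.
\item If $g(F)=1$, let $\phi$ be the first child with $\phi(F)=1$. Then $\phi(F')=0$, because $g(F')=0$.
\end{itemize}
In both cases Lemma~\ref{lem:step} applies with $K=K_i$. We take the set $N$ that it provides as the next set of the sequence, and add it to $Q$.

The segment ends with $h<|Q|\le2h$. We then replace $Y$ by $Y\cup Q$ and check the gates of depth $i+1$ again. There are at most $k/h$ segments in all the phases together, so each phase ends.

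\medskip\noindent\emph{Phase $d$.}
Now every output $o_v$ is simple over $K_d$. While the set $Y$ found so far is not $X$, put $Z=Y$ and $F=R[Y]$. Recall that $o_v(R[X])=1$ exactly when $v\in X$.
\begin{itemize}
\item If $o_Y(F)=0$, let $\phi=o_Y$. Then $\phi(R[X])=1$. Wherever $\phi=1$, a certificate for a true output $o_v$ with $v\notin Y$ is a certificate for $\phi$.
\item Otherwise let $v$ be the first vertex outside $Y$ with $o_v(F)=1$. If $v\in X$, name $v$ and take $\{v\}$ as the next set. If $v\notin X$, let $\phi=o_v$, so that $\phi(R[X])=0$.
\end{itemize}
Whenever we have defined $\phi$, Lemma~\ref{lem:step} with $K=K_d$ and $F'=R[X]$ provides the next set.

\medskip\noindent\emph{The record.}
We record the sizes of the steps, the steps at which segments begin, and the steps at which a vertex is named. There are at most $2^k$ possibilities for each of these. We record the division into phases, with at most $(k+1)^d$ possibilities. For each segment we record its gate $g$, with at most $s^{k/h}$ possibilities in all.

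Last, for each segment we record the graph $F^*[Q]$, where $Q$ is the final set of the segment. Here a vertex is referred to only by its position in the order of discovery, each $N_j$ being listed in increasing order. There are at most $2^{|Q|+\binom{|Q|}2}\le2^{2h|Q|}$ possibilities for a segment, and so at most $2^{2hk}$ in all.

The record, the sets $N_1,\dots,N_{j-1}$ and the graph $R[Y_{j-1}]$ determine the graph $F$ of step $j$. In phase $d$ it is $R[Y_{j-1}]$. In a segment, its vertices in $Q$ and the pairs among them come from the record, and its pairs meeting $Y$ come from $R[Y_{j-1}]$. Then $F$, the record and $\omega$ determine $\phi$ or the named vertex. This recipe can be applied to any sequence of the recorded sizes and any $R$; if it calls for a vertex that does not exist, name vertex $1$. So for fixed $\omega$ each record defines a plan, and the sequence constructed above follows the plan of its record.
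\end{proof}

\paragraph{Counting edges.}
It remains to show that sequences following a plan are rarely denser than $\rho_d$. Put
\[
\delta=\frac{\epsilon\kappa^2}{8(d+1)},\qquad c=\frac{2\delta^2}{\kappa^2}.
\]

\begin{lemma}\label{lem:count}
Let $\omega$ be good, let $hk\le\delta L^2$, and fix a plan. The expected number of sequences that follow the plan, and whose union has density at least $\rho_d+\epsilon$ in $R$, is at most $2(d+1)\Lambda^k2^{-cL^2}$.
\end{lemma}
\begin{proof}
Let $B_i=K_{i+1}\setminus K_i$ and $x_i=|K_i|/L$. These sizes are fixed by the plan. If step $j$ lies in phase $i$, let $P_j$ be the number of pairs between $N_j$ and $Y_{j-1}\setminus K_i$, and let $e_j$ be the number of them that are edges of $R$. Say that phase $i$ is
\begin{itemize}
\item \emph{heavy inside} if $\sum_j(e_j-P_j/2)>\delta L^2$, where $j$ runs over the phase;
\item \emph{heavy across} if $R$ has more than $p(x_i)|K_i||B_i|+\delta L^2$ edges between $K_i$ and $B_i$.
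\end{itemize}
At most $hk$ pairs lie within the individual sets $N_j$. So if no phase is heavy, the union has at most
\[
\frac12\binom k2+L^2\sum_{i=1}^d(x_{i+1}-x_i)\beta(x_i)+(2d+3)\delta L^2
\]
edges. As $x_{d+1}\le\kappa$ and $\beta\ge0$, its density is at most $\rho_d+3\epsilon/4+o(1)$. It therefore suffices to bound by $\Lambda^k2^{-cL^2}$ the expected number of sequences that follow the plan and in which a given phase $i$ is heavy in a given way.

Let $I_j$ indicate that $N_j$ obeys the rule of step $j$. For fixed sets $N_1,\dots,N_j$, both $I_j$ and $e_j$ are determined by $R[Y_j]$. Condition on $R[Y_{j-1}]$, which fixes the test or vertex that the rule names. Let $K$ be the set found before the phase of step $j$. Then $I_j$ depends only on the pairs between $N_j$ and $K$, while $e_j$ depends only on the pairs between $N_j$ and $Y_{j-1}\setminus K$. These two sets of pairs are disjoint and have not been revealed. Since $\omega$ is good and $\cosh(\lambda/2)\le e^{\lambda^2/8}$, for every $\lambda\ge0$ we get
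\begin{equation}\label{eq:step}
\sum_{N_j}\expec{I_j\,e^{\lambda(e_j-P_j/2)}\;\Big|\;R[Y_{j-1}]}\le\Lambda^{m_j}e^{\lambda^2P_j/8}.
\end{equation}

\emph{Heavy inside.} Apply \eqref{eq:step} for $j=r,r-1,\dots,1$, with $\lambda=4\delta/\kappa^2$ in phase $i$ and with parameter $0$ in the other phases. Since $\sum_jP_j\le\kappa^2L^2$, the expected number of sequences in question is at most
\[
\Lambda^k\exp\left(\lambda^2\kappa^2L^2/8-\lambda\delta L^2\right)=\Lambda^ke^{-cL^2}.
\]

\emph{Heavy across.} We may assume that $P=|K_i||B_i|$ is positive. Put $u=\delta L^2/P$. The event is impossible unless $p(x_i)+u<1$, and then $D(p(x_i))=L/|K_i|$. On $[1/2,1)$ we have $D'\ge0$ and $D''\ge4$. Fix $K_i$ and $B_i$, and condition on $R[K_i]$. By the Chernoff bound, the phase is heavy across with probability at most
\[
2^{-P\cdot D(p(x_i)+u)}\le2^{-P\cdot D(p(x_i))-2Pu^2}\le n^{-|B_i|}\,2^{-cL^2}.
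\]
This event is determined by $R[K_{i+1}]$. First sum over the steps after phase $i$, using \eqref{eq:step} with $\lambda=0$. Then drop the indicators $I_j$ of phase $i$, and sum the last bound over the at most $n^{|B_i|}$ choices of its sets. Finally sum over the earlier steps, again using \eqref{eq:step} with $\lambda=0$. The result is at most $\Lambda^k2^{-cL^2}$.
\end{proof}

\begin{theorem}\label{thm:ub}
Fix $\kappa>0$, $d\ge1$ and $\epsilon>0$. There is $\eta>0$ such that the following holds for all large $n$. On $G(n,1/2)$, a circuit of depth at most $d$ and size at most $n^{\eta\log n}$ finds a set of $\lfloor\kappa\log n\rfloor$ vertices of density at least $\rho_d+\epsilon$ with probability at most $n^{-\eta\log n}$.
\end{theorem}
\begin{proof}
Choose $0<\gamma<\kappa$ with $\gamma\kappa\le\min(\delta,c/12)$, and put
\[
h=\lfloor\gamma L\rfloor,\qquad\eta=\min\left(1,\ \frac c3,\ \frac{c\gamma}{8\kappa}\right),\qquad s=2^{\eta L^2}.
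\]
Then $hk\le\delta L^2$, $3hk\le cL^2/4$ and $(k/h)\log s\le cL^2/4$. We bound the right side of \eqref{eq:plant} with $\rho=\rho_d+\epsilon$. By Lemma~\ref{lem:good}, the $\omega$ that are not good contribute at most $n^k2^{-\Omega(L^3)}$. For good $\omega$, Lemmas~\ref{lem:plans} and~\ref{lem:count} bound the conditional expectation by
\[
8^k(k+1)^d\,2^{2hk}s^{k/h}\cdot2(d+1)\Lambda^k2^{-cL^2}
\le2^{3hk+(k/h)\log s-cL^2+O(L\log L)}\le2^{-cL^2/2+o(L^2)}.
\]
The total is at most $2^{-\eta L^2}$ for large $n$.
\end{proof}

By averaging over the random bits, the theorem also holds for randomized circuits. For $d\ge3$ and small $\epsilon$, the size bound is optimal up to the value of $\eta$, because exhaustive search has depth $3$ and size $n^{O(\log n)}$. We finish by comparing the thresholds with the greedy density.

\begin{theorem}\label{thm:rate}
For every $\kappa>0$ we have $\rho_1<\rho_2<\dots<\rho_\infty$, and
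\[
\lim_{d\to\infty}d\,(\rho_\infty-\rho_d)=\frac1{\kappa^2}\left(\int_0^\kappa\sqrt{\beta'(x)}\,dx\right)^2 .
\]
For $\kappa\le1$ we have $\rho_d=1-\frac1{2d+2}$.
\end{theorem}
\begin{proof}
For $x<1$ we have $\beta'(x)=1/2$. For $x>1$ and $p=p(x)$ we have $\beta'(x)=p-1/2-D(p)/D'(p)$. This tends to $1/2$ as $x\downarrow1$. It is positive because $D$ is strictly convex and $D(1/2)=0$. So $\beta'$ is continuous and bounded away from zero on $[0,\kappa]$. With $x_0=0$,
\[
\rho_\infty-\rho_d=\frac2{\kappa^2}\min_{0\le x_1\le\dots\le x_{d+1}=\kappa}\ \sum_{i=0}^d\int_{x_i}^{x_{i+1}}\bigl(\beta(x)-\beta(x_i)\bigr)\,dx .
\]
The sum is positive, and it drops strictly when an interval of positive length is split. This gives the strict inequalities.

Equal spacing makes the sum $O(1/d)$, so the mesh of an optimal partition tends to zero. For partitions whose mesh tends to zero, the $i$-th term is $(\frac12+o(1))\bigl(\int_{x_i}^{x_{i+1}}\sqrt{\beta'}\bigr)^2$, uniformly in $i$. By the Cauchy--Schwarz inequality, the sum of these squares is at least $\bigl(\int_0^\kappa\sqrt{\beta'}\bigr)^2/(d+1)$, with equality when the $d+1$ integrals are equal. This gives the limit. For $\kappa\le1$ we have $\rho_\infty=1$, the $i$-th term is exactly $(x_{i+1}-x_i)^2/4$, and equal spacing is optimal.
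\end{proof}

Thus the constant $0.951\ldots$ of \cite{DDK} is the supremum of the densities that polynomial-size circuits of constant depth can find on $2\log n$ vertices with high probability, and this supremum is not attained. In depth $d\ge4$, the threshold for success with high probability lies between $\rho_{d-3}$ and $\rho_d$. Its distance from the greedy density therefore has the same asymptotics as in Theorem~\ref{thm:rate}.

\section{Conclusions}
\label{sec:conc}

Our thresholds are exact for inverse polynomial success probability. What is the exact threshold in depth $d$ when the circuit must succeed with probability $1-o(1)$? The batched algorithm needs the number of marked vertices to come out right, and we do not know whether this can be enforced without an extra layer.

The proof uses the switching lemma and the certificates of AND and OR gates, so it says nothing about general polynomial time algorithms. Can polynomial-size circuits of constant depth with parity gates exceed $\rho_\infty$ on $2\log n$ vertices? Can they reach it in some fixed depth?

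\end{document}
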